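\documentclass[10pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\div}{\operatorname{\nabla\cdot}}
\newcommand{\hdivz}{{\mathbf H}_0(\operatorname{div})}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\VV}{\mathbf{V}}
\renewcommand{\SS}{\mathbf{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Obstruction to Uniform Stability for the Anisotropic Mixed Darcy Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mixed Darcy problem is stable, uniformly in the hydraulic conductivity $K$, when the flux is measured in $K^{-1/2}\mathbf L^2\cap\mathbf H(\operatorname{div})$ and the pressure in $L^2+K^{1/2}H^1$. The known discrete counterparts of this fact use a mesh-dependent pressure norm. We ask whether a conforming pair of spaces, chosen independently of $K$, can satisfy the Brezzi conditions in the original norms uniformly over all constant conductivity tensors. For no-flux boundary conditions on a bounded Lipschitz domain in $\reals^d$, $d\ge2$, we show that a uniformly stable family with arbitrarily many pressure unknowns exists if and only if the domain is an ellipsoid. On an ellipsoid we construct polynomial pairs with inf-sup constant at least $1/6$. On every other domain the best constant attainable with $N$ or more pressure unknowns is $\exp(-\Theta(N^{1/d}))$. We also treat finite anisotropy, for local pairs with a divergence-free discrete kernel, such as the Raviart--Thomas elements on quasi-uniform meshes of small size $h$. For these, some rotation of the tensor $\operatorname{diag}(1,\eps,\dots,\eps)$ has inf-sup constant $O(\min(1,\sqrt\eps/h))$. On polytopes this order is sharp for the class.
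\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the discretization of the mixed Darcy problem
\begin{equation}\label{darcy}
K^{-1}\uu-\nabla p=\ff,\quad \div\uu=g\quad\text{in }\Omega,\qquad \uu\cdot\mathbf n=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\uu$ is the flux, $p$ is the pressure, and the conductivity $K$ is a constant, symmetric, positive definite matrix. We have two aims. The first is to bound the stability that a conforming discretization can retain uniformly in $K$. The second is to construct discretizations showing that these bounds are sharp.

The operator preconditioning framework \cite{MW} starts from norms in which the continuous problem is uniformly well posed, and then calls for a discretization that is stable in these norms. For scalar $K$, B{\ae}rland, Kuchta, Mardal and Thompson \cite{BKMT} showed that the first step can be carried out without rescaling the divergence. Their norms are
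\begin{equation}\label{norms}
\norm{\vv}_{\VV_K}^2=\norm{K^{-1/2}\vv}^2+\norm{\div\vv}^2,\qquad
\norm{q}_{Q_K}^2=\inf_{\phi\in H^1}\big(\norm{q-\phi}^2+\norm{K^{1/2}\nabla\phi}^2\big).
\end{equation}
For the Raviart--Thomas (RT) and Brezzi--Douglas--Marini (BDM) elements they proved stability in a modified pressure norm, in which $\nabla$ is replaced by a discrete gradient. They also experimented, on the unit square, with the tensors
\begin{equation}\label{family}
K(\eps,\tau)=\eps I+(1-\eps)\tau\tau^T,\qquad 0<\eps\le1,\quad |\tau|=1,
\end{equation}
which lie outside their theory. The norms \eqref{norms} were later applied to Biot's equations in \cite{BKMR}, again with a discrete gradient. In \cite{MRT} the difficulty of an error analysis in these norms was one reason for dispensing with Darcy stability.

The continuous result extends to all tensors, with inf-sup constant one. This suggests the following question: can better spaces give a discrete result that holds for all tensors, in the norms \eqref{norms} themselves? Such spaces would be quasi-optimal uniformly in $K$, and the restriction of \eqref{norms} to them would define a robust preconditioner.

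The answer depends on the shape of $\Omega\subset\reals^d$. Consider all conforming pairs with at least $N$ pressure unknowns, and let $\beta^*(N)$ be the supremum of the common lower bounds, valid for all tensors, for their two Brezzi constants. The spaces need not be local, piecewise polynomial, or even convergent. We prove that
\begin{equation}\label{main}
\begin{aligned}
\tfrac16&\le\beta^*(N)\le1 &&\text{if $\Omega$ is an ellipsoid},\\
e^{-CN^{1/d}}&\le\beta^*(N)\le Ce^{-cN^{1/d}} &&\text{otherwise},
\end{aligned}
\end{equation}
with $c,C>0$ depending only on $\Omega$. In particular the answer is positive on a disk and negative on a square. If the discrete kernel is divergence-free, the tensors \eqref{family} already force the upper bound. For local pairs with such a kernel we also determine the effect of a fixed anisotropy: uniform stability over the directions $\tau$ requires $h\lesssim\sqrt\eps$.

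Anisotropy is known to cause locking for particular finite element spaces \cite{BS}. In the other direction, projections that are stable in each coordinate derivative exist on structured meshes \cite{BDS}. The obstruction here comes from requiring all directions at once, which forces a projection onto the pressure space to preserve ridge functions. The closest earlier work is therefore in approximation theory. Projections onto a full polynomial space that preserve homogeneous differential equations were characterized in \cite{CF}; see also \cite{DCT}. Kergin interpolation is the main example. Bloom and Calvi \cite{BC} showed that, among real convex sets, only (possibly degenerate) ellipses carry nodes for which it converges for all analytic functions. We borrow from them the idea of comparing the arcsine measures on the one-dimensional shadows of the domain. To our knowledge, the exponential bound for all such projections on general Lipschitz domains, the stable pairs on ellipsoids, and the bound for local pairs are new.

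Section \ref{sec:prelim} fixes notation. Section \ref{sec:cont} treats the continuous problem and relates discrete stability to a projection. Section \ref{sec:disc} proves the exponential upper bound in \eqref{main}. Section \ref{sec:sharp} contains the matching constructions and the result for finite elements, and Section \ref{sec:concl} concludes. Throughout, $K$ is constant in space and the no-flux condition holds on the whole boundary.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\reals^d$, $d\ge2$, be a bounded, connected Lipschitz domain. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2=L^2(\Omega)$, and $\norm{\cdot}_\infty$ for the supremum over $\Omega$. Positive constants $c,C$ depend only on $\Omega$ unless otherwise stated. Operators act on complex functions by linearity. An ellipsoid is the image of the open unit ball under an invertible affine map. The set of all constant symmetric positive definite tensors is $\KK$, and $\KK_1\subset\KK$ is the family \eqref{family}. We regard $\norm{\cdot}_{Q_K}$ as a seminorm on $L^2$ that vanishes on constants.

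A \emph{conforming pair} consists of finite-dimensional spaces $\VV_h\subset\hdivz$ and $Q_h\subset L^2$. For convenience $Q_h$ contains the constants, and $N=\dim Q_h\ge2$. No mesh is implied by the subscript. The inf-sup constant of the pair is
\begin{equation}\label{beta}
\beta_K=\inf_{q\in Q_h\setminus\reals}\ \sup_{\vv\in\VV_h}\frac{(\div\vv,q)}{\norm{\vv}_{\VV_K}\norm{q}_{Q_K}} .
\end{equation}
The other Brezzi constant is the infimum of $\norm{K^{-1/2}\vv}^2/\norm{\vv}_{\VV_K}^2$ over the discrete kernel $\mathbf Z_h=\{\vv\in\VV_h:\div\vv\perp Q_h\}$, taken to be one if $\mathbf Z_h=\{0\}$.

We call the pair \emph{admissible} if the constants are the only pressures orthogonal to $\div\VV_h$, and every field in $\mathbf Z_h$ is divergence-free. The RT and BDM pairs are admissible. The first condition says that $\beta_K>0$. The second makes the kernel constant equal to one, and if it fails, that constant tends to zero along $K=tI$, $t\to\infty$. Therefore
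\[
\beta^*(N)=\sup\Big\{\inf_{K\in\KK}\beta_K:\ (\VV_h,Q_h)\text{ admissible},\ \dim Q_h\ge N\Big\}.
\]

Let $\PP_n$ be the space of polynomials of total degree at most $n$. It is spanned by the ridge powers $(\xi\cdot x)^k$ with $\xi\in\reals^d$ and $k\le n$. For $n\ge1$ we have the Markov and Nikolskii inequalities
\begin{equation}\label{markov}
\norm{\nabla p}_\infty\le Cn^2\norm{p}_\infty,\qquad \norm{p}_\infty\le Cn^d\norm{p},\qquad p\in\PP_n .
\end{equation}
On convex bodies the first is proved in \cite{Wil} and implies the second. Both pass to $\Omega$ by the interior cone condition. Finally, let $W$ be the monic Chebyshev polynomial of degree $n\ge1$ for an interval $I$ of half-length $a$. Then every complex polynomial $\rho(t)=\rho_nt^n+\dots+\rho_0$ satisfies
\begin{equation}\label{cheb}
|\rho_n|\max_I|W|\le\max_I|\rho|,\qquad\text{where}\quad\max_I|W|=2(a/2)^n .
\end{equation}

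\section{Continuous stability and the pressure projection}\label{sec:cont}
We begin with the tensor version of \cite[Proposition 1]{BKMT}. It is a standard duality argument, included for the sake of the constant.

\begin{proposition}[Continuous stability for every tensor]\label{prop:cont}
For all $K\in\KK$ and $q\in L^2$,
\[
\norm{q}_{Q_K}=\max_{\vv\in\hdivz}\frac{(\div\vv,q)}{\norm{\vv}_{\VV_K}} .
\]
\end{proposition}

\begin{proof}
For $\phi\in H^1$ we have $(\div\vv,q)=(\div\vv,q-\phi)-(\vv,\nabla\phi)$, so each quotient is at most $\norm q_{Q_K}$. The minimizer $\phi$ in \eqref{norms} satisfies $(K\nabla\phi,\nabla\psi)=(q-\phi,\psi)$ for all $\psi\in H^1$. Hence $\vv=-K\nabla\phi$ lies in $\hdivz$ and $\div\vv=q-\phi$. For this field $(\div\vv,q)=\norm q_{Q_K}^2=\norm\vv_{\VV_K}^2$.
\end{proof}

In particular $\beta_K\le1$. For $g\in L^2$ with mean zero, let $\SS_Kg=K\nabla p$ be the flux that solves \eqref{darcy} with $\ff=0$. Thus $(K\nabla p,\nabla\psi)=-(g,\psi)$ for all $\psi\in H^1$. This flux minimizes $\norm{K^{-1/2}\vv}$ among the fields $\vv\in\hdivz$ with divergence $g$.

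Given an admissible pair, put $D_h=\div\VV_h\oplus\reals$. Admissibility says that the $L^2$ pairing of $Q_h$ with $D_h$ is nondegenerate. So there is a unique projection $\Pi$ of $L^2$ onto $Q_h$ such that
\begin{equation}\label{proj}
(q-\Pi q,g)=0,\qquad q\in L^2,\ g\in D_h .
\end{equation}
We call $\Pi$ the \emph{pressure projection}. It is independent of $K$ and preserves mean values, and its adjoint $\Pi^*$ is a projection onto $D_h$. Let $\Gamma_K$ be the least constant with $\norm{\Pi q}_{Q_K}\le\Gamma_K\norm q_{Q_K}$ for all $q\in L^2$. The next statement is a form of Fortin's lemma and its converse, cf.~\cite{EG}.

\begin{proposition}[Reduction to the pressure projection]\label{prop:fortin}
Every admissible pair satisfies $\Gamma_K\le1/\beta_K$. Suppose also that each $g\in D_h$ with mean zero is the divergence of some $\ww\in\VV_h$ with $\norm\ww_{\VV_K}\le\sigma\norm{\SS_Kg}_{\VV_K}$. Then $\beta_K\ge1/(\sigma\Gamma_K)$.
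\end{proposition}

\begin{proof}
By \eqref{proj} and Proposition \ref{prop:cont},
\[
\beta_K\norm{\Pi q}_{Q_K}\le\sup_{\vv\in\VV_h}\frac{(\div\vv,q)}{\norm\vv_{\VV_K}}\le\norm q_{Q_K}.
\]
For the second claim, take $\vv\in\hdivz$ and set $g=\Pi^*\div\vv\in D_h$. It has mean zero because $\Pi1=1$. Write $\SS_Kg=K\nabla p$. The choice $\phi=-p$ in \eqref{norms} gives $\norm{g-p}_{Q_K}\le\norm{\SS_Kg}_{\VV_K}$. Hence
\[
\norm{\SS_Kg}_{\VV_K}^2=(g,g-p)=(\div\vv,\Pi(g-p))\le\Gamma_K\norm\vv_{\VV_K}\norm{\SS_Kg}_{\VV_K}.
\]
The field $\ww$ associated with $g$ thus satisfies $\norm\ww_{\VV_K}\le\sigma\Gamma_K\norm\vv_{\VV_K}$, and $(\div\ww,q)=(\div\vv,q)$ for $q\in Q_h$. Proposition \ref{prop:cont} completes the proof.
\end{proof}

\begin{remark}\label{rem:scalar}
There is no obstruction for the multiples of a single tensor $K$. Let $Q_h$ be spanned by the first $N$ Neumann eigenfunctions of $-\div K\nabla$, and let $\VV_h=K\nabla Q_h$. Then Proposition \ref{prop:fortin} applies to $tK$ with $\sigma=\Gamma_{tK}=1$, so $\beta_{tK}=1$ for all $t>0$.
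\end{remark}

\section{Discrete stability and its limits}\label{sec:disc}
A bounded, finite-rank projection $\Pi$ on $L^2$ will be called \emph{direction preserving} if, for every polynomial $u$ and every vector $\tau$,
\[
\partial_\tau u=0\quad\Longrightarrow\quad\partial_\tau\Pi u=0\ \text{ in the sense of distributions on }\Omega .
\]
Uniform stability will force the pressure projection to have this property. We first describe such projections and then bound their norms from below.

\begin{proposition}[The range consists of global polynomials]\label{prop:rigid}
The range of a nonzero direction preserving projection $\Pi$ consists of polynomials. If $n$ is the largest degree in the range, then
\begin{equation}\label{structure}
\Pi(\xi\cdot x)^k=\sum_{j=0}^{\min(k,n)}\gamma_{k,j}(\xi)\,(\xi\cdot x)^j,\qquad k\ge0,
\end{equation}
where $\gamma_{k,j}$ is a homogeneous polynomial of degree $k-j$, and $\gamma_{n,n}=1$.
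\end{proposition}

\begin{proof}
The function $F(\xi,x)=\Pi(\xi\cdot x)^k$ is a homogeneous polynomial of degree $k$ in $\xi$, whose coefficients are distributions in $x$. Since $\xi_ie_j-\xi_je_i$ is orthogonal to $\xi$,
\begin{equation}\label{killing}
\xi_i\partial_{x_j}F=\xi_j\partial_{x_i}F\qquad\text{for all }i,j .
\end{equation}
We show by induction on $k$ that every such solution of \eqref{killing} has the form $\sum_{j\le k}\gamma_j(\xi)(\xi\cdot x)^j$, with $\gamma_j$ homogeneous of degree $k-j$. For $k=0$, \eqref{killing} gives $\nabla_xF=0$, and $\Omega$ is connected. For $k\ge1$, the case $(i,j)=(2,1)$ shows that $\partial_{x_1}F=\xi_1F_1$, with $F_1$ homogeneous of degree $k-1$. Then \eqref{killing} gives $\nabla_xF=\xi F_1$. Since mixed derivatives commute, $F_1$ also satisfies \eqref{killing}, so $F_1=\sum_{j<k}\gamma_j(\xi)(\xi\cdot x)^j$. The difference $F-\sum_{j<k}\gamma_j(\xi)(\xi\cdot x)^{j+1}/(j+1)$ is independent of $x$, which completes the induction.

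Thus $\Pi\PP_k\subset\PP_k$ for all $k$. The images of the polynomials form a dense subspace of the finite-dimensional range, and so they exhaust it. Terms with $j>n$ must then vanish, which gives \eqref{structure}. On $\PP_n/\PP_{n-1}$ the projection acts as multiplication by the constant $\gamma_{n,n}$. It fixes a polynomial of degree $n$, so $\gamma_{n,n}=1$.
\end{proof}

By the Weierstrass theorem, $\Pi$ then maps every continuous ridge function $f(\xi\cdot x)$ to a polynomial in $\xi\cdot x$ of degree at most $n$. The main result of this section is the following.

\begin{proposition}[Exponential growth away from ellipsoids]\label{prop:exp}
Suppose that $\Omega$ is not an ellipsoid. Then every direction preserving projection of rank $N\ge2$ satisfies
\[
\norm\Pi_{\mathcal L(H^1,L^2)}\ge c\,e^{cN^{1/d}} .
\]
\end{proposition}

\begin{proof}
Let $n\ge1$ be as in Proposition \ref{prop:rigid}, so that $N\le(n+1)^d$. Let $M$ be the norm of $\Pi$ from $W^{1,\infty}$ to $L^\infty$, for complex functions. By \eqref{markov}, $M\le Cn^d\norm\Pi_{\mathcal L(H^1,L^2)}$. It therefore suffices to prove
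\begin{equation}\label{goal}
M\ge c\,n^{-C}e^{cn}.
\end{equation}
As $\Omega$ is connected, its shadow in a unit direction $\omega$ is an interval,
\[
I_\omega=\{\omega\cdot x:x\in\overline\Omega\}=[s(\omega)-a(\omega),\,s(\omega)+a(\omega)].
\]
Here $a\ge c$, and $s+a$ is the support function of the convex hull of $\Omega$. We distinguish two cases.

\medskip\noindent\emph{Case 1: the convex hull of $\Omega$ is not an ellipsoid.}
Consider the moments of the arcsine measure on $I_\omega$,
\[
m_l(\omega)=\frac1\pi\int_0^\pi\big(s(\omega)+a(\omega)\cos\vartheta\big)^l\,d\vartheta,\qquad m_1=s,\quad m_2=s^2+\tfrac12a^2 .
\]
We claim that there are a great circle $\omega(\theta)=e\cos\theta+e'\sin\theta$ and integers $l_0\in\{1,2\}$ and $k_0>l_0$ such that
\begin{equation}\label{mode}
\int_0^{2\pi}m_{l_0}(\omega(\theta))\,e^{ik_0\theta}\,d\theta\ne0 .
\end{equation}
Suppose not, and extend $s$ and $a$ to $\reals^d$ by positive homogeneity. Since $m_1$ is odd and $m_2$ is even, on every plane through the origin $m_1$ is linear and $m_2$ is a quadratic form. Then $s$ is linear on $\reals^d$, and the norm $a$ obeys the parallelogram law, so it comes from an inner product. Thus $s+a$ is the support function of an ellipsoid, a contradiction.

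Choose $R$ with $|x|\le R$ on $\Omega$, and put $r=1/(2R)$. For $z\in\mathbb C$ with $|z|=r$ and for real unit $\omega$, define
\[
\Phi(z\omega)=\sum_{k\ge n}\gamma_{k,n}(z\omega)=\sum_{k\ge n}z^{k-n}\gamma_{k,n}(\omega).
\]
By \eqref{cheb} and \eqref{structure}, $|\gamma_{k,n}(\omega)|$ is at most $kR^k$ times a number independent of $k$ and $\omega$. So the series converges uniformly.

Let $W(t)=\prod_{i=1}^n(t-t_i)$ be the monic Chebyshev polynomial of $I_\omega$. We apply $\Pi$ to $f(\omega\cdot x)$, where
\[
f(t)=\frac{W(t)}{1-zt}=W(1/z)\sum_{k\ge0}z^kt^k+(\text{a polynomial of degree }n-1).
\]
By \eqref{structure}, the coefficient of $(\omega\cdot x)^n$ in the image is $z^nW(1/z)\Phi(z\omega)$. Markov's inequality on $I_\omega$ gives $\norm{f(\omega\cdot x)}_{W^{1,\infty}}\le Cn^2\max_{I_\omega}|W|$. Hence \eqref{cheb} yields
\[
|\Phi(z\omega)|\prod_{i=1}^n|1-zt_i|\le Cn^2M .
\]
Now $-\sum_i\log|1-zt_i|=\operatorname{Re}\sum_{l\ge1}l^{-1}z^l\sum_it_i^l$. Gauss--Chebyshev quadrature gives $\sum_it_i^l=n\,m_l(\omega)$ for $l<2n$. For $l\ge2n$ the two sides differ by at most $2nR^l$, and these terms contribute a total error of at most one. Therefore
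\begin{equation}\label{pointwise}
\log|\Phi(z\omega)|\le\log(Cn^2M)+n\operatorname{Re}\sum_{l\ge1}\frac{z^l}{l}\,m_l(\omega).
\end{equation}

We average \eqref{pointwise} over a curve along which $z$ and $\omega$ rotate together. Fix $\alpha\in\reals$, and take $z=re^{i(\alpha+k_0\theta)}$ and $\omega=\omega(l_0\theta)$. Then $z\omega=\zeta(e^{i\theta})$, where
\[
\zeta(w)=\tfrac12re^{i\alpha}\big(w^{k_0+l_0}(e-ie')+w^{k_0-l_0}(e+ie')\big).
\]
Because $k_0>l_0$, the map $\zeta$ is polynomial and $\zeta(0)=0$. The series of polynomials $\sum_{k\ge n}\gamma_{k,n}(\zeta(w))$ converges uniformly for $|w|=1$, and hence for $|w|\le1$. Its sum is holomorphic in the disk and equals $\gamma_{n,n}=1$ at the origin. By Jensen's inequality, the mean of $\log|\Phi(\zeta(e^{i\theta}))|$ is nonnegative. Thus $0\le\log(Cn^2M)+nU(\alpha)$, where
\[
U(\alpha)=\operatorname{Re}\sum_{l\ge1}\frac{r^le^{il\alpha}}{2\pi l}\int_0^{2\pi}m_l(\omega(l_0\theta))\,e^{ilk_0\theta}\,d\theta .
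\]
The function $U$ is continuous, has mean zero, and is independent of $\Pi$ and $n$. Its term $l=l_0$ is nonzero by \eqref{mode}. Hence $U(\alpha)=-c<0$ for some $\alpha$, and \eqref{goal} follows.

\medskip\noindent\emph{Case 2: the convex hull of $\Omega$ is an ellipsoid.}
An affine change of variables retains the hypotheses and the degree $n$, and changes $M$ by a bounded factor. So we may assume that the hull is the unit ball $B$. A Lipschitz domain is the interior of its closure, and $\Omega\ne B$, so the open set $B\setminus\overline\Omega$ is not empty. Write $x=(t,y)\in\reals\times\reals^{d-1}$. After a rotation, this open set contains $J\times\{|y|<\varrho\}$ for an open interval $J$ and some $0<\varrho<1$.

Let $E=[-1,1]\setminus J$. The unique equilibrium measure of $[-1,1]$ charges $J$, so the logarithmic capacity of $E$ is less than $1/2$. Capacity equals the Chebyshev constant \cite[Section 5.5]{Ran}. Hence there is a polynomial $\Psi(t)=2^mt^m+\cdots$, with $m\ge1$, such that $\kappa=\max_E|\Psi|<1$. Put $A=\max_{[-1,1]}|\Psi|\ge1$. For $0<\delta\le1/(2m)$ let $j=\lfloor\delta n\rfloor$ and $k=n-jm\ge n/2$, and define
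\[
p(t,y)=\Psi(t)^j\,(1-|y|^2)^{k/2}\,T_k\Big(\frac{t}{\sqrt{1-|y|^2}}\Big),
\]
where $T_k(\cos\vartheta)=\cos k\vartheta$. By the parity of $T_k$, we have $p\in\PP_n$. At points of $\Omega$ with $|y|<\varrho$ we have $t\in E$, so $|p|\le\kappa^j$. At the other points $|p|\le A^{\delta n}(1-\varrho^2)^{n/4}$. Fixing $\delta$ small gives $\norm p_\infty\le Ce^{-cn}$.

The coefficient of $t^n$ in $p(t,0)$ is $2^{n-1}$, and $\Pi p-p\in\PP_{n-1}$ since $\gamma_{n,n}=1$. Applying \eqref{cheb} on the diameter $y=0$, we find $\sup_B|\Pi p|\ge1$.

Extend $p|_\Omega$ boundedly to $H^{d+1}(\reals^d)$ \cite[Chapter VI]{Ste}. Fourier inversion and \eqref{markov} give a representation
\[
p(x)=\int_{\reals^d}\mu(\xi)e^{i\xi\cdot x}\,d\xi\quad\text{on }\Omega,\qquad
\int_{\reals^d}(1+|\xi|)|\mu(\xi)|\,d\xi\le C\norm p_{H^{d+1}(\Omega)}\le Cn^{2d+2}e^{-cn}.
\]
It follows that $\Pi p=\int\mu(\xi)\,\Pi e^{i\xi\cdot x}\,d\xi$, as an identity in $\PP_n$. Each $\Pi e^{i\xi\cdot x}$ is a polynomial in $\xi\cdot x$. Since $B$ and $\Omega$ have the same shadows, its supremum over $B$ equals its supremum over $\Omega$, which is at most $CM(1+|\xi|)$. Hence $1\le CMn^{2d+2}e^{-cn}$, which is \eqref{goal}.
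\end{proof}

\begin{corollary}[An exponential bound for the inf-sup constant]\label{cor:infsup}
Let $(\VV_h,Q_h)$ be admissible. Then $\inf_{K\in\KK_1}\beta_K=0$ unless $Q_h$ consists of global polynomials. If $\Omega$ is not an ellipsoid, then in all cases
\[
\inf_{K\in\KK_1}\beta_K\le Ce^{-cN^{1/d}} .
\]
\end{corollary}

\begin{proof}
Assume that the infimum $\beta$ is positive. Let $u$ be a polynomial with $\partial_\tau u=0$, $|\tau|=1$, and let $K=K(\eps,\tau)$. Then $\norm u_{Q_K}\le\sqrt\eps\norm{\nabla u}$. For $\psi\in C_c^\infty(\Omega)$, the norm $\norm{\psi\tau}_{\VV_K}$ is independent of $\eps$. Propositions \ref{prop:cont} and \ref{prop:fortin} give
\[
|(\Pi u,\partial_\tau\psi)|\le\beta^{-1}\sqrt\eps\,\norm{\nabla u}\,\norm{\psi\tau}_{\VV_K}\to0\qquad\text{as }\eps\to0 .
\]
So $\Pi$ is direction preserving, and Proposition \ref{prop:rigid} gives the first claim. By Poincar\'e's inequality, $\norm\cdot_{Q_I}$ is equivalent to $\norm\cdot$ on functions with mean zero. As $\Pi$ fixes constants and preserves means,
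\begin{equation}\label{L2bound}
\norm\Pi_{\mathcal L(L^2,L^2)}\le C/\beta_I\le C/\beta .
\end{equation}
Proposition \ref{prop:exp} gives the second claim.
\end{proof}

The loss is also visible in the energy of the computed flux, which involves no pressure norm.

\begin{corollary}[Amplification of the flux energy]\label{cor:flux}
Let $(\VV_h,Q_h)$ be admissible, and suppose that $\Omega$ is not an ellipsoid. For $\ff=0$ and nonzero $g\in L^2$ with mean zero, let $\uu$ and $\uu_h$ be the exact and the Galerkin fluxes. Then
\[
\sup_{K\in\KK_1}\ \sup_g\ \frac{\norm{K^{-1/2}\uu_h}}{\norm{K^{-1/2}\uu}}\ge c\,e^{cN^{1/d}} .
\]
\end{corollary}

\begin{proof}
Assume that the supremum $C_*$ is finite. Take $g=\div\vv$ with $\vv\in C_c^\infty(\Omega)^d$, so that $\norm{K^{-1/2}\uu}\le\norm{K^{-1/2}\vv}$. For $\phi\in H^1$, the discrete mass balance and \eqref{proj} give
\[
(\Pi\phi,\div\vv)=(\Pi\phi,\div\uu_h)=(\phi,\div\uu_h)\le C_*\norm{K^{1/2}\nabla\phi}\,\norm{K^{-1/2}\vv}.
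\]
Hence $\Pi\phi\in H^1$ and $\norm{K^{1/2}\nabla\Pi\phi}\le C_*\norm{K^{1/2}\nabla\phi}$ for all $K\in\KK_1$. Letting $\eps\to0$ shows that $\Pi$ is direction preserving. It then fixes a nonconstant polynomial, so $C_*\ge1$. The case $K=I$ and Poincar\'e's inequality give $\norm\Pi_{\mathcal L(H^1,L^2)}\le CC_*$, and Proposition \ref{prop:exp} applies.
\end{proof}

\section{Sharpness and finite element spaces}\label{sec:sharp}
We consider three settings. In Section \ref{sub:ell} we construct uniformly stable pairs on ellipsoids. In Section \ref{sub:gen} we use them to complete the proof of \eqref{main}. In Section \ref{sub:fe} we turn to local spaces and a fixed anisotropy ratio.

\subsection{An ellipsoidal domain}\label{sub:ell}
Let $\Omega=B$ be the unit ball and put $\lambda=d/2$. Let $G_k$ be the Gegenbauer polynomial of degree $k$ and index $\lambda$, and write $G_k^\omega(x)=G_k(\omega\cdot x)$ for $|\omega|=1$. Let $\OO_k$ be the orthogonal complement of $\PP_{k-1}$ in $\PP_k\subset L^2(B)$. We use three classical facts.

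First, the functions $G_k^\omega$ span $\OO_k$, and
\begin{equation}\label{gram}
(G_k^\omega,G_k^{\omega'})=\frac{\lambda|B|}{k+\lambda}\,G_k(\omega\cdot\omega');
\end{equation}
see \cite{Pet} or \cite[(2.7) and Proposition 3.1]{Xu}. Second, $(G_k-G_{k-2})(\omega\cdot\omega')$ is the reproducing kernel of the spherical harmonics of degree $k$, and is therefore positive semidefinite. Third, by \cite[Section 4.7]{Sze},
\begin{equation}\label{deriv}
G_{k+1}'-G_{k-1}'=2(k+\lambda)G_k,\qquad G_k'=2\sum_{i<k,\ k-i\text{ odd}}(i+\lambda)G_i .
\end{equation}
Let $i\le k$ with $k-i$ even. Comparing Gram matrices by means of the first two facts shows that $G_k^\omega\mapsto G_i^\omega$ extends to a well-defined linear map
\begin{equation}\label{lower}
L_{i,k}:\OO_k\to\OO_i,\qquad\norm{L_{i,k}}^2\le\frac{k+\lambda}{i+\lambda}.
\end{equation}

The orthogonal projection onto $\PP_n$ is not uniformly stable in $H^1$. We repair it by folding the modes above $n$ back onto those below $n$, much as aliasing does in Chebyshev--Lobatto interpolation.

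\begin{proposition}[A projection that is stable in every direction]\label{prop:ball}
For $n\ge4$ there is a projection $\Pi_n$ of $L^2(B)$ onto $\PP_n$ such that
\[
\norm{\Pi_nu}\le2\norm u\quad(u\in L^2),\qquad\norm{\partial_\tau\Pi_nu}\le6\norm{\partial_\tau u}\quad(u\in H^1,\ \tau\in\reals^d).
\]
The range of $\Pi_n^*$ contains $\PP_{\lfloor n/2\rfloor}$ and is contained in $\PP_{2n}$.
\end{proposition}

\begin{proof}
Let $\chi_j=\max(0,1-2j/n)$. For $u=\sum_ku_k$ with $u_k\in\OO_k$, define
\[
\Pi_nu=\sum_{k\le n}u_k+\sum_{1\le j<n/2}\chi_jL_{n-j,n+j}\,u_{n+j}.
\]
This is a projection onto $\PP_n$. The maps in the second sum have mutually orthogonal ranges and norms at most $\sqrt3$. Hence $\norm{\Pi_n}\le\sqrt{1+3}=2$. The kernel of $\Pi_n$ contains $\OO_k$ for $k>2n$ and is orthogonal to $\PP_{\lfloor n/2\rfloor}$. This proves the assertion on $\Pi_n^*$.

On ridge polynomials $\Pi_n$ acts through the univariate map $P$ given by $PG_k=G_k$ for $k\le n$ and $PG_{n+j}=\chi_jG_{n-j}$ for $j\ge0$. Terms with $\chi_j=0$ are read as zero. Define a second univariate map by $\tilde P(f')=(Pf)'$. It fixes $G_k$ for $k<n$. For $k=n+j-1\ge n$, \eqref{deriv} shows that $2(k+\lambda)\tilde PG_k$ is the derivative of
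\[
PG_{n+j}-PG_{n+j-2}=
\begin{cases}
(\chi_1-1)G_{n-1},&j=1,\\
-\chi_j(G_{n-j+2}-G_{n-j})+(\chi_j-\chi_{j-2})G_{n-j+2},&2\le j\le n,\\
0,&j>n.
\end{cases}
\]
The numbers $|\chi_1-1|$ and $|\chi_j-\chi_{j-2}|$ are at most $4/n$. Using \eqref{deriv} again, we obtain $\tilde PG_k=0$ for $k\ge2n$, while for $n\le k<2n$
\[
\tilde PG_k=-\mu_kG_{2n-k}+\sum_{i<n,\ k-i\text{ even}}\nu_{ik}G_i,\qquad
|\mu_k|\le\frac{2n-k+\lambda}{k+\lambda},\quad|\nu_{ik}|\le\frac4n\,\frac{i+\lambda}{k+\lambda}.
\]
Thus $\tilde P$ is the action on ridge polynomials of the operator
\[
\tilde\Pi_nu=\sum_{k<n}u_k-\sum_{k=n}^{2n-1}\mu_kL_{2n-k,k}\,u_k+\sum_{k=n}^{2n-1}\ \sum_{i<n,\ k-i\text{ even}}\nu_{ik}L_{i,k}\,u_k .
\]
The first two parts have norm at most one, by \eqref{lower} and orthogonality. The third is an $n\times n$ block matrix whose blocks have norm at most $4/n$, so its norm is at most $4$. Hence $\norm{\tilde\Pi_n}\le6$.

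For a ridge polynomial $u=f(\omega\cdot x)$, both $\partial_\tau\Pi_nu$ and $\tilde\Pi_n\partial_\tau u$ equal $(\tau\cdot\omega)(Pf)'(\omega\cdot x)$. By linearity and density, $\partial_\tau\Pi_n=\tilde\Pi_n\partial_\tau$ on $H^1$.
\end{proof}

\begin{corollary}[A pair that is stable for all tensors]\label{cor:ball}
On the unit ball, for $n\ge4$, the pair
\[
Q_h=\PP_n,\qquad\VV_h=\{\vv\in\PP_{2n+1}^d\cap\hdivz:\ \div\vv\in\operatorname{ran}\Pi_n^*\}
\]
is admissible, and $\beta_K\ge1/6$ for all $K\in\KK$. The same holds for its affine image on any ellipsoid.
\end{corollary}

\begin{proof}
A classical dimension count shows that $\SS_K$ preserves polynomials. Consider the map
\[
\PP_{2n+2}\to\PP_{2n}\times\PP_{2n+2}|_{\partial B},\qquad p\mapsto\big(\div K\nabla p,\ x\cdot K\nabla p|_{\partial B}\big).
\]
The two spaces have the same dimension, since the polynomials vanishing on $\partial B$ are the multiples of $1-|x|^2$. The kernel consists of the constants. So the range is the whole hyperplane of pairs $(g,\psi)$ with $\int_Bg=\int_{\partial B}\psi$. In particular $\SS_Kg\in\VV_h$ for every $g\in\operatorname{ran}\Pi_n^*$ with mean zero.

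It follows that $D_h=\operatorname{ran}\Pi_n^*$. Hence the pair is admissible, its pressure projection is $\Pi_n$, and Proposition \ref{prop:fortin} applies with $\sigma=1$. Using Proposition \ref{prop:ball} along the eigenvectors of $K$ gives $\norm{K^{1/2}\nabla\Pi_n\phi}\le6\norm{K^{1/2}\nabla\phi}$. Together with the $L^2$ bound, this gives $\Gamma_K\le6$.

Under $x=A\hat x+x_0$, put $q(x)=\hat q(\hat x)$, $\vv(x)=A\hat\vv(\hat x)$ and $K=A\hat KA^T$. The quotient in \eqref{beta} is unchanged, and $\hat K\mapsto K$ is a bijection of $\KK$.
\end{proof}

These pairs define a convergent method. Indeed $\VV_h$ contains $(1-|x|^2)\PP_m^d$ for $m+1\le n/2$, and the union of these spaces over $m$ is dense in $\hdivz$.

\begin{remark}\label{rem:inclusion}
The analysis in \cite{BKMT} uses the inclusion $\div\VV_h\subset Q_h$. This has to be given up even on the ball. Suppose that it holds for an admissible pair with $\inf_{K\in\KK}\beta_K>0$. Then $\Pi$ is orthogonal and direction preserving, so it maps each $\OO_k$ into itself. With $n$ as in Proposition \ref{prop:rigid}, it maps $u=G_n^\omega-G_{n+2}^\omega$ to $G_n^\omega$. By \eqref{gram}, \eqref{deriv} and $G_k(1)=\binom{k+d-1}{k}$, we have $\norm{\nabla u}^2\le Cn^d$ and $\norm{\nabla\Pi u}^2\ge cn^{d+1}$. Proposition \ref{prop:cont} shows that $t^{-1/2}\norm q_{Q_{tI}}\to\norm{\nabla q}$ as $t\to0$, for $q\in H^1$. Hence $\inf_{K\in\KK}\beta_K\le Cn^{-1/2}$.
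\end{remark}

\subsection{A general domain}\label{sub:gen}
The next pair serves only to show that the exponent in Corollary \ref{cor:infsup} is correct. Its fluxes are supported in a fixed ball.

\begin{corollary}[The exponential rate is attained]\label{cor:gen}
For every $N\ge2$ there is an admissible pair on $\Omega$ with $\dim Q_h\ge N$ and $\inf_{K\in\KK}\beta_K\ge e^{-CN^{1/d}}$.
\end{corollary}

\begin{proof}
Choose $4\le n\le CN^{1/d}$ with $\dim\PP_n\ge N$, and fix a ball $B\subset\Omega$. Take the pair of Corollary \ref{cor:ball} on $B$, and extend its fluxes by zero and its pressures as polynomials. The resulting pair is admissible.

Chebyshev's growth estimate on lines through the center of $B$, together with \eqref{markov}, gives $\norm p_{L^2(\Omega)}\le A^n\norm p_{L^2(B)}$ for $p\in\PP_n$, with $A$ independent of $n$. For $q\in\PP_n$ and $\phi\in H^1(B)$, insert the polynomial $\Pi_n\phi$ into \eqref{norms} on $\Omega$. Since $q-\Pi_n\phi=\Pi_n(q-\phi)$, Proposition \ref{prop:ball} yields $\norm q_{Q_K(\Omega)}\le6A^n\norm q_{Q_K(B)}$. Therefore $\beta_K\ge A^{-n}/36$.
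\end{proof}

Corollaries \ref{cor:infsup}, \ref{cor:ball} and \ref{cor:gen} prove \eqref{main}.

\subsection{Finite element spaces}\label{sub:fe}
Corollary \ref{cor:infsup} concerns the limit $\eps\to0$. For finite elements we can say at which $\eps$ the loss sets in. An admissible pair is called \emph{$(\Lambda,h)$-local} if
\begin{equation}\label{local}
\dim Q_h\le\Lambda h^{-d},\qquad\norm\Pi_{\mathcal L(L^2,L^2)}\le\Lambda,\qquad
\inf_{\tilde q\in X}\norm{\varphi q-\tilde q}\le\Lambda h\operatorname{Lip}(\varphi)\norm q .
\end{equation}
The last condition is required for $X=Q_h$ and $X=D_h$, for all $q\in X$, and for all Lipschitz functions $\varphi$ on $\reals^d$.

As in \eqref{L2bound}, the second condition follows from ordinary stability at $K=I$. The third is the discrete commutator property, cf.~\cite{Ber}. It holds whenever $X$ has an $L^2$-stable basis $\{\psi_i\}$ whose supports have diameter $O(h)$ and bounded overlap. Indeed, for $q=\sum q_i\psi_i$ one takes $\tilde q=\sum\varphi(x_i)q_i\psi_i$, with $x_i$ in the support of $\psi_i$. In particular, the RT and BDM pairs of a fixed degree on quasi-uniform meshes are $(\Lambda,h)$-local with $\Lambda$ independent of $h$. Smooth or non-polynomial shape functions are allowed as well.

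\begin{proposition}[A bound for all local pairs]\label{prop:local}
There are $C,h_0>0$, depending only on $\Omega$ and $\Lambda$, such that every $(\Lambda,h)$-local pair with $h\le h_0$ satisfies
\[
\inf_{|\tau|=1}\beta_{K(\eps,\tau)}\le C\,\frac{\sqrt\eps}{h},\qquad0<\eps\le1 .
\]
\end{proposition}

\begin{proof}
If not, there is a sequence of $(\Lambda,h)$-local pairs, and of numbers $\eps$, along which
\[
h\to0\qquad\text{and}\qquad\delta_h=\frac{\sqrt\eps}{h\,\inf_\tau\beta_{K(\eps,\tau)}}\to0 .
\]
We will show that $\Pi$ then reproduces, in the limit, all waves with wavelength proportional to $h$. Its rank is too small for this. Constants in this proof may depend on $\Lambda$.

\smallskip\noindent\emph{The symbol of $\Pi$.}
Write $\Pi\varphi-\varphi\Pi=\Pi\varphi(I-\Pi)-(I-\Pi)\varphi\Pi$. The last term is controlled by \eqref{local} with $X=Q_h$, and the adjoint of the preceding term by \eqref{local} with $X=D_h$. Thus
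\begin{equation}\label{comm}
\norm{\Pi\varphi-\varphi\Pi}_{\mathcal L(L^2,L^2)}\le Ch\operatorname{Lip}(\varphi).
\end{equation}
For $\eta\in\reals^d$ let $E_\eta(x)=e^{i\eta\cdot x/h}$. The operator $\Pi_\eta=E_{-\eta}\Pi E_\eta$ is a projection of norm at most $\Lambda$, and it also satisfies \eqref{comm}. Put $a_h^\eta=\Pi_\eta1\in L^2$. Then
\begin{equation}\label{symbol}
a_h^0=1,\qquad\norm{a_h^\eta-a_h^{\eta'}}\le C|\eta-\eta'|,\qquad\int_{\reals^d}\norm{a_h^\eta}^2\,d\eta\le(2\pi)^d\Lambda^3 .
\end{equation}
The second statement follows from \eqref{comm} with $\varphi=E_{\eta'-\eta}$. For the third, let $\{q_i\}$ be an orthonormal basis of $Q_h$. By Plancherel's theorem the integral equals $(2\pi h)^d\sum_i\norm{\Pi^*q_i}^2$.

\smallskip\noindent\emph{Compactness.}
Fix a ball $B$ of radius $\varrho$ whose concentric triple $3B$ lies in $\Omega$. For $|s|\le\varrho$ and $\phi\in H^1$,
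\[
\norm{q(\cdot+s\tau)-q}_{L^2(2B)}\le2\norm{q-\phi}+\varrho\norm{\partial_\tau\phi}.
\]
So the left side is at most $C\norm q_{Q_K}$ for $K=K(\eps,\tau)$. If $\tau\perp\eta$, then $E_\eta$ is invariant under this translation, and $\norm{E_\eta}_{Q_K}\le C\sqrt\eps\,|\eta|/h$. Taking $q=\Pi E_\eta$ and using Proposition \ref{prop:fortin}, we get
\begin{equation}\label{transl}
\norm{a_h^\eta(\cdot+y)-a_h^\eta}_{L^2(2B)}\le C|\eta|\,\delta_h,\qquad y\perp\eta,\quad|y|\le\varrho .
\end{equation}
To reach the remaining direction, we tilt $\eta$. Fix $\eta=|\eta|\omega\ne0$, a unit vector $\tau\perp\omega$, and $0<\alpha<1$. Put $\eta'=|\eta|(\omega+\alpha\tau)$. For any $y$ with $|y|\le\alpha\varrho/3$, let $y'=(y\cdot\omega)(\omega-\tau/\alpha)$. Then $y'\perp\eta'$ and $y-y'\perp\eta$, and both vectors have length at most $\varrho$. Apply \eqref{transl} to $(\eta,y-y')$ and to $(\eta',y')$, and compare $a_h^{\eta'}$ with $a_h^\eta$ by \eqref{symbol}. The result is
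\[
\norm{a_h^\eta(\cdot+y)-a_h^\eta}_{L^2(B)}\le C|\eta|(\delta_h+\alpha),\qquad|y|\le\alpha\varrho/3 .
\]
Since $\delta_h\to0$ and $\alpha$ is arbitrary, the Kolmogorov--Riesz theorem shows that the bounded sequence $a_h^\eta$ is precompact in $L^2(B)$. By \eqref{symbol} and a diagonal argument, a subsequence converges in $L^2(B)$ for every $\eta$. The limit $a^\eta$ is Lipschitz in $\eta$ with values in $L^2(B)$, and $a^0=1$.

\smallskip\noindent\emph{The limit.}
For $\varphi\in C_c^\infty(B)$, \eqref{comm} gives $\Pi_\eta\varphi=\varphi a_h^\eta+O(h)\to\varphi a^\eta$ in $L^2$. Hence $\norm{\varphi a^\eta}\le\Lambda\norm\varphi$, so $a^\eta$ is bounded. By density, $\Pi_\eta f\to a^\eta f$ for all $f\in L^2$ supported in $B$. Passing to the limit in $\Pi_\eta\Pi_\eta\varphi=\Pi_\eta\varphi$, we find $(a^\eta)^2=a^\eta$. Thus each $a^\eta$ is an indicator function, and
\[
\Big|\int_Ba^\eta-\int_Ba^{\eta'}\Big|\le\norm{a^\eta-a^{\eta'}}_{L^2(B)}^2\le C|\eta-\eta'|^2 .
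\]
So $\int_Ba^\eta$ is independent of $\eta$, and $\norm{a^\eta}_{L^2(B)}^2=|B|$ for all $\eta\in\reals^d$. By Fatou's lemma, this contradicts the last bound in \eqref{symbol}.
\end{proof}

\begin{corollary}[The order $\sqrt\eps/h$ is attained]\label{cor:local}
Let $\Omega$ be a polytope with a shape regular, quasi-uniform simplicial mesh of size $h$. For each $0<\eps\le1$ there is a $(\Lambda,h)$-local pair with
\[
\inf_{|\tau|=1}\beta_{K(\eps,\tau)}\ge c\min(1,\sqrt\eps/h),
\]
where $\Lambda$ and $c$ depend only on $\Omega$ and the mesh regularity.
\end{corollary}

\begin{proof}
Start from the lowest-order RT pair. Here $Q_h=D_h$ consists of the piecewise constants, and $\Pi$ takes cell averages. For $\phi\in H^1$ and $K=K(\eps,\tau)$,
\[
\norm{\Pi q-\phi}\le\norm{q-\phi}+Ch\norm{\nabla\phi}\le\norm{q-\phi}+Ch\eps^{-1/2}\norm{K^{1/2}\nabla\phi}.
\]
Hence $\Gamma_K\le C(1+h/\sqrt\eps)$.

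Let $\mathbf R$ be a linear right inverse of the divergence with values in the RT space. Let $\tau$ range over the unit sphere, and $g$ over the functions in $Q_h$ with mean zero and $\norm g=1$. The divergence-free fields $\SS_Kg-\mathbf Rg$ then form a compact subset of $\mathbf L^2$. Add a finite $\sqrt\eps$-net of this set to the flux space. This changes neither $D_h$ nor $\Pi$, so the pair remains admissible and local. Each such $\SS_Kg$ now lies within $\VV_K$-distance one of a discrete field with divergence $g$, and $\norm{\SS_Kg}_{\VV_K}\ge1$. Proposition \ref{prop:fortin} therefore applies with $\sigma=2$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined how far the stability result of \cite{BKMT} carries over to conforming discretizations, for constant tensors and no-flux boundary conditions. Spaces independent of $K$ can inherit it on ellipsoids. On every other Lipschitz domain the best constant decays exponentially in $N^{1/d}$. Local admissible pairs lose stability on every domain once $h$ is small and $\eps\ll h^2$. None of this conflicts with the robust condition numbers reported in \cite{BKMT} for the exact Schur complement, since these refer to a discrete pressure norm. It shows that, for anisotropic media, passing to such a norm cannot in general be avoided.

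Two cases are not covered. We have not treated mixed boundary conditions, which were used in the anisotropic experiments of \cite{BKMT}. Also, a divergence-free discrete kernel is necessary for uniformity over all tensors, but it is an assumption in our statements about the bounded family \eqref{family}. We do not know whether a pair without it can be uniformly stable for that family on a square.

\begin{thebibliography}{99}
\bibitem{BS} I.~Babu\v{s}ka and M.~Suri. On locking and robustness in the finite element method. \emph{SIAM J. Numer. Anal.} 29, 1992.
\bibitem{BKMT} T.~B{\ae}rland, M.~Kuchta, K.-A.~Mardal and T.~Thompson. An observation on the uniform preconditioners for the mixed Darcy problem. arXiv:1812.00653.
\bibitem{BDS} A.~Kh.~Balci, L.~Diening and A.~J.~Salgado. Numerical approximation of variational problems with orthotropic growth. arXiv:2312.15539.
\bibitem{Ber} S.~Bertoluzza. The discrete commutator property of approximation spaces. \emph{C. R. Acad. Sci. Paris S\'er. I} 329, 1999.
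\bibitem{BC} T.~Bloom and J.-P.~Calvi. The distribution of extremal points for Kergin interpolation: real case. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{BKMR} W.~M.~Boon, M.~Kuchta, K.-A.~Mardal and R.~Ruiz-Baier. Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure. arXiv:2011.05236.
\bibitem{CF} J.-P.~Calvi and L.~Filipsson. The polynomial projectors that preserve homogeneous differential relations: a new characterization of Kergin interpolation. \emph{East J. Approx.} 10, 2004.
\bibitem{DCT} Dinh D\~ung, J.-P.~Calvi and Nguy\^en Ti\^en Trung. On polynomial projectors that preserve homogeneous partial differential equations. \emph{Vietnam J. Math.} 32:109--112, 2004.
\bibitem{EG} A.~Ern and J.-L.~Guermond. A converse to Fortin's lemma in Banach spaces. arXiv:1602.04497.
\bibitem{MRT} K.-A.~Mardal, M.~E.~Rognes and T.~B.~Thompson. Accurate discretization of poroelasticity without Darcy stability. arXiv:2007.10012.
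\bibitem{MW} K.-A.~Mardal and R.~Winther. Preconditioning discretizations of systems of partial differential equations. \emph{Numer. Linear Algebra Appl.} 18, 2011.
\bibitem{Pet} P.~P.~Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 1998.
\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Ste} E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{Wil} D.~R.~Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory} 11, 1974.
\bibitem{Xu} Y.~Xu. Reconstruction from Radon projections and orthogonal expansion on a ball. arXiv:0705.1984.
\end{thebibliography}

\end{document}
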